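# Memoryless invariant observers on SE(3) with intermittent projective outputs: an exactly linear design for landmarks and an obstruction for directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pose estimation on SE(3) is considered from velocity measurements and from outputs in $\mathbb{RP}^3$ (landmarks and directions) that may be available only one at a time. Two complementary results are proved for invariant observers whose only state is the pose estimate. First, an explicit observer is given whose equations are exactly linear in dual quaternions. It converges exponentially from almost every initial pose, provided that the references are bounded and persistently exciting and that directions are used only while a landmark is in view. It tolerates small measurement errors and, with additional states and assumptions, a constant velocity bias. Second, consider any smooth observer of this class whose linearisation removes the observable error along every periodic sequence of landmarks, wherever they are placed. Suppose that it does the same for a direction measured alone, or that it is a gradient observer for the standard right-invariant metric. Then some observable periodic sequence of measurements produces a stable non-zero periodic error arbitrarily close to the true pose.

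## I. Introduction

A moving vehicle rarely sees enough of its surroundings at one instant to compute its pose. For attitude alone, this causes little difficulty. The complementary filter of [2] evolves on SO(3) with constant gains and, without gyroscope bias, converges almost globally from a single persistently exciting direction [3]. Closed-form solutions are known for filters and feedback laws of this type [4], [5], and constant-gain designs have recently been extended to scalar measurements [6]. These filters belong to a general theory of invariant observers on Lie groups, in which the innovation is the gradient of a cost on the output space [7]–[9].

For the full pose, almost global convergence is obtained in [10], [11], and global convergence of hybrid observers in [12]. These results use measurements that determine the pose at each instant. Hua, Hamel, Mahony and Trumpf [1] treat landmarks and directions alike as points of $\mathbb{RP}^3$. They stress that their observer combines both kinds of measurement and keeps operating when the data are insufficient. They prove local stability for a fixed observable set of references. Global or almost global results for related problems have since been obtained by enlarging the observer state, through linear embeddings [13], dynamic extensions [14], or synchronous models in which all correction terms decrease one Lyapunov function [15], [16]. To our knowledge, it has remained open whether an observer on SE(3) itself can achieve what the attitude filter achieves in [3].

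This paper settles the question for smooth invariant observers without auxiliary states that are locally convergent, in the sense of Section V, for landmarks anywhere in space.

- **For landmarks the answer is positive** (Theorem 1). One additional term in the landmark innovation of [11] makes the observer exactly linear in dual quaternions. Almost global exponential convergence follows for bounded, persistently exciting references, even if only one landmark is seen at a time. Directions can be included whenever a landmark is in view.
- **One direction measured alone makes the answer negative** (Theorem 2(a)). Every observer in the class that corrects such a measurement has a spurious attractor for some observable periodic sequence of measurements.
- **The gradient method fails already for landmarks** (Theorem 2(b)). This holds for the metric of [1], whatever the cost function.

Moreover, no observer in the class has a Lyapunov function common to all landmarks (Corollary 2).

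Two ingredients of the positive result come from earlier work. A point correspondence is known to be a linear constraint on a dual quaternion [17], [18], and the exact solutions in [4], [5] are the precedent on SO(3). What is added here is an innovation that is at once linear, invariant and tangent to SE(3). The negative results use a different argument, based on the holonomy of a slowly moving pair of landmarks.

Section II fixes the notation and the class of observers. Section III presents the observer and its stability analysis. Velocity bias is treated in Section IV. Section V proves the obstructions, and Section VI concludes.

## II. Preliminary material

### A. Notation

A pose $X=(R,x)\in\mathrm{SE}(3)$ is identified with its homogeneous $4\times4$ matrix and acts on points by $Xp=Rp+x$. A twist $\xi=(\omega,v)\in\mathfrak{se}(3)$ is identified with $\begin{bmatrix}\omega_\times&v\\0&0\end{bmatrix}$, so that
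$$[(\omega,v),(\omega',v')]=(\omega\times\omega',\ \omega\times v'-\omega'\times v),\qquad Ad_X\xi=X\xi X^{-1}.$$
The Frobenius norm is $\|\cdot\|$, and $\mathbf P$ is the orthogonal projection onto $\mathfrak{se}(3)$. The *standard metric* is the right-invariant metric defined by the Frobenius inner product, as in [1].

An *axis* is a twist $(n,z\times n)$ with $|n|=1$. It generates the rotations about the line $z+\mathbb Rn$. The axes form a connected analytic manifold that spans $\mathfrak{se}(3)$. Every twist with $\omega\ne0$ and $\omega\cdot v=0$ is a multiple of an axis.

Vectors are identified with imaginary quaternions. Thus $ab=-a\cdot b+a\times b$, and
$$aba=|a|^2b-2(a\cdot b)a.\tag{1}$$
For quaternions $q=q_0+\bar q$ and $s=s_0+\bar s$, let
$$\mathcal S=\{(q,s)\in\mathbb R^8:\ q\ne0,\ q_0s_0+\bar q\cdot\bar s=0\}.$$
The dual quaternion representation is the smooth surjection $\varpi:\mathcal S\to\mathrm{SE}(3)$ given by
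$$\varpi(q,s)\,p=qpq^{-1}+2sq^{-1}.$$
It is unchanged when $(q,s)$ is multiplied by a non-zero real number.

### B. System equations and measurements

The pose satisfies $\dot X=XA$, where $A=(\Omega,V)$ is measured and piecewise continuous. A *reference* is a known point of $\mathbb{RP}^3$. It is either a *landmark* $\mathring y=(p,1)$ or a *direction* $\mathring y=(u,0)$ with $|u|=1$. Its measurement is $y=X^{-1}\mathring y$, whose first three components are denoted by $\underline y$. These are the outputs of [1] up to a known positive scaling. As there, directions carry a sign.

We consider observers
$$\dot{\hat X}=\hat XA-\Delta\hat X.\tag{2}$$
The group error is $E=\hat XX^{-1}$. The output errors are $\hat Xy=E\mathring y$, written $(\hat p,1)$ for a landmark and $(\hat u,0)$ for a direction.

The observer is called *memoryless and invariant* if $\Delta$ depends only on the references currently measured and on their output errors, and vanishes at $E=I$. This is the observer structure of [1], [8], without the requirement that $\Delta$ be a gradient. The error system is
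$$\dot E=-\Delta E,\tag{3}$$
whatever the motion of the vehicle.

A *periodic schedule* is a finite list of references, each measured alone for a positive time, repeated indefinitely. It is *observable* if $I$ is the only pose that fixes all its references. Equivalently, the references include a landmark and do not all lie on one projective line.

## III. Exactly linear observer design

Let $\mathring y_1(t),\dots,\mathring y_N(t)$ be the references. Choose weights $k_i(t)\ge0$, with $k_i(t)=0$ when reference $i$ is not measured. Define
$$\delta(p,\hat p):=\Big(p\times\hat p,\ \ \hat p-p+\tfrac12\big(|\hat p|^2-|p|^2\big)p\Big).\tag{4}$$
The proposed innovation is
$$\Delta=\sum_{\text{landmarks}}k_i\,\delta(p_i,\hat p_i)+\sum_{\text{directions}}k_j\Big(u_j\times\hat u_j,\ (\hat p_*\cdot\hat u_j-p_*\cdot u_j)\,u_j\Big),\tag{5}$$
where $p_*$ is any landmark measured at the same time. Without its last term, (4) is, up to weights, the gradient innovation for the cost $|\hat p-p|^2$ used in [11].

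Set
$$M(t):=\sum_{i=1}^Nk_i\,\mathring y_i\mathring y_i^\top\in\mathbb R^{4\times4},$$
and let $m\in\mathbb R^3$ consist of the first three entries of its last column.

**Lemma 1.** *Let the observer (2), (5) be fed with an arbitrary velocity and arbitrary vectors $\underline y_i$, of unit length for directions. It is then the image under $\varpi$ of a linear system on $\mathbb R^8$ that is tangent to $\mathcal S$. The coefficients of this system are polynomial in the velocity, weights, references and measurements.*

*With exact data, the error system (3) is the image of*
$$\dot s_0=-(\operatorname{tr}M)s_0,\qquad \dot S=-(MS+SM)-s_0\begin{bmatrix}m_\times&0\\0&0\end{bmatrix},\qquad \dot q_0=m\cdot\bar s,\tag{6}$$
*where $S:=\begin{bmatrix}\bar q_\times&\bar s\\-\bar s^\top&0\end{bmatrix}$.*

*Proof.* It suffices to lift each term of (2) separately. The term $\hat XA$ lifts to $\dot q=\frac12q\Omega$, $\dot s=\frac12(s\Omega+qV)$.

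For a landmark $p$ with measurement $\underline y$, put $z:=q\underline y-pq+2s$ and consider the linear system
$$\dot q=-\tfrac12pz,\qquad \dot s=\tfrac14\,pz\underline y-\tfrac14(2+|p|^2)z.\tag{7}$$
Differentiate along this vector field with $p$ and $\underline y$ fixed. This gives $\dot z=-(1+|p|^2)z$. On $\mathcal S$ one has $r:=zq^{-1}=\hat p-p$. Hence $\dot qq^{-1}=-\frac12pr$ and, by (1),
$$\dot r=-(1+|p|^2)r+\tfrac12rpr=-(1+|p|^2)r-(p\cdot r)r+\tfrac12|r|^2p.\tag{8}$$
The real part of $zq^{-1}$ is $2(q_0s_0+\bar q\cdot\bar s)/|q|^2$. Since (8) is imaginary, (7) is tangent to $\mathcal S$.

The angular velocity induced by (7) is $2\operatorname{Im}(\dot qq^{-1})=-p\times\hat p$, which is that of the twist $-\delta(p,\hat p)$. The velocity of the point $\hat p$ under this twist is
$$-(p\times r)\times(p+r)-r-\big(p\cdot r+\tfrac12|r|^2\big)p,$$
and expanding the double cross product gives (8). A twist is determined by its angular part and its velocity at one point. Thus (7) lifts $-\delta(p,\hat p)\hat X$.

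Since $|\hat u|=|u|$, the direction term in (5) equals
$$\tfrac12\delta(p_*+u,\hat p_*+\hat u)+\tfrac12\delta(p_*-u,\hat p_*-\hat u)-\delta(p_*,\hat p_*).\tag{9}$$
It is therefore a linear combination of three landmark terms, and it lifts as well.

With exact data, (3) is the observer equation with zero velocity and measurements $\mathring y_i$. Taking $\underline y=p$ gives $z=2(s_0+\rho)$, where $\rho=\bar q\times p+\bar s$. Then (7) becomes
$$\dot s_0=-(1+|p|^2)s_0,\quad \dot{\bar q}=-p\times\rho-s_0p,\quad \dot{\bar s}=-\rho-(p\cdot\bar s)p,\quad \dot q_0=p\cdot\bar s.$$
This is (6) for $M=(p,1)(p,1)^\top$. Finally, (6) is linear in $M$, and the combination (9) of such matrices is $(u,0)(u,0)^\top$. ∎

**Assumption 1** (Excitation). The references, the weights and the choice of $p_*$ are bounded and piecewise continuous. A direction has positive weight only while some landmark is measured. There are $T,\kappa>0$ such that, for all $t\ge0$, the third largest eigenvalue of $\int_t^{t+T}M$ is at least $\kappa$.

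This assumption holds for every observable periodic schedule of landmarks with fixed positive weights. It also holds in each of the three observability cases of [1].

To include measurement errors, let the observer be fed with piecewise continuous signals $A^{\rm m}$ and $y_i^{\rm m}$. Each $y_i^{\rm m}$ has the correct last component, and measured directions have unit length. Define
$$\varepsilon(t):=\|Ad_X(A^{\rm m}-A)\|+\sum_{i\text{ measured}}|y_i^{\rm m}-y_i|.$$

**Theorem 1.** *Consider the observer (2), (5) under Assumption 1. There are constants $a,C,\varepsilon_0>0$ with the following properties.*

1. *With exact data, $E=I$ is uniformly locally exponentially stable. For almost every $E(0)$, the solution exists for all $t\ge0$ and $\|E(t)-I\|=O(e^{-at})$.*
2. *If $\limsup\varepsilon(t)<\varepsilon_0$, then for almost every $E(0)$ the solution exists for all $t\ge0$ and*
$$\limsup_{t\to\infty}\|E(t)-I\|\le C\limsup_{t\to\infty}\varepsilon(t).$$

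*The exceptional set of initial errors depends on the signals.*

*Proof.* We use the following result of [19]. If $L(t)$ is symmetric, positive semidefinite, bounded and piecewise continuous, and $\int_t^{t+T}L\ge\kappa I$ for all $t$, then $\dot x=-L(t)x$ is uniformly exponentially stable.

*The exact system.* On skew-symmetric matrices, the operator $S\mapsto MS+SM$ is self-adjoint and linear in $M$. Its eigenvalues are the sums of two eigenvalues of $M$ with different indices. The quoted result therefore applies to it, and also to $\operatorname{tr}M$. By (6), the vector $\chi:=(s_0,\bar q,\bar s)$ obeys a cascade whose transition matrix satisfies
$$\|\Gamma(t',t)\|\le C_0e^{-a(t'-t)},\qquad t'\ge t,$$
for some $a,C_0>0$. Moreover, $\dot q_0=g(t)\chi$ with $g$ bounded. If $q_0=1$ and $\chi$ is small at some time, then $q_0$ stays near $1$ and $\chi$ decays exponentially. This proves uniform local exponential stability.

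Define
$$\ell:=q_0+\int_t^\infty g(t')\Gamma(t',t)\chi\,dt',\qquad \mathcal N:=\sup_{t'\ge t}e^{a(t'-t)}|\Gamma(t',t)\chi|.$$
Then $|\chi|\le\mathcal N\le C_0|\chi|$ and $|\ell-q_0|\le C_1|\chi|$. Along (6), $\ell$ is constant and $e^{at}\mathcal N$ is non-increasing.

*The perturbed system.* With measurement errors,
$$\dot E=E\,Ad_X(A^{\rm m}-A)-\Delta E,$$
and the output errors are $E(Xy_i^{\rm m})$. This is the observer equation with velocity $Ad_X(A^{\rm m}-A)$ and measurements $Xy_i^{\rm m}$. By Lemma 1 it lifts to a linear system. Since $|Xy_i^{\rm m}-\mathring y_i|=|y_i^{\rm m}-y_i|$, the coefficients of this system differ from those of (6) by $O(\varepsilon)$ when $\varepsilon\le1$. Hence, with $D^+$ the upper Dini derivative,
$$|\dot\ell|\le C_2\varepsilon(|\ell|+\mathcal N),\qquad D^+\mathcal N\le-a\mathcal N+C_2\varepsilon(|\ell|+\mathcal N).$$

Take $\varepsilon_0\le\min\{1,a/(8C_2)\}$, and take $t_1$ such that $\varepsilon\le\varepsilon_0$ on $[t_1,\infty)$. In the cone $\mathcal N\le|\ell|$, the ratio $\eta:=\mathcal N/|\ell|$ satisfies
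$$D^+\eta\le-a\eta+4C_2\varepsilon.\tag{10}$$
The cone is therefore forward invariant after $t_1$. Inside it, $|\ell|$ decays no faster than $e^{-at/4}$. A solution that stays outside it after $t_1$ is $O(e^{-3at/4})$.

Let $Z\subset\mathbb R^8$ be the linear space of initial values of solutions that are $O(e^{-at/2})$. It is a proper subspace, because non-zero solutions in the cone do not belong to it. Every solution starting outside $Z$ is in the cone at some time after $t_1$.

For such a solution, (10) gives $\limsup\eta\le(4C_2/a)\limsup\varepsilon$, and it gives $\eta=O(e^{-at})$ for exact data. When $\eta$ is small, $|\chi|/|q_0|\le2\eta$, and hence $\|E-I\|\le C_3\eta$. After reducing $\varepsilon_0$, both estimates follow, provided that $q(t)$ never vanishes.

*The exceptional set.* The manifold $\mathcal S_1:=\mathcal S\cap\{|q|=1\}$ is a double cover of SE(3). It is connected and analytic, and it spans $\mathbb R^8$. Thus $Z\cap\mathcal S_1$ is a null subset of $\mathcal S_1$.

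The initial values for which $q(t)=0$ at some time are obtained by flowing the vectors $(0,s)$ backwards. They form a locally Lipschitz image of $[0,\infty)\times\mathbb R^4$, which has Hausdorff dimension at most five. They too form a null subset of the six-dimensional manifold $\mathcal S_1$. ∎

**Remark 1.** The innovation (4) grows quadratically, and a null set of solutions may leave SE(3) in finite time. The linear system of Lemma 1 is defined for all time and is the natural form for implementation.

**Remark 2.** The restriction on directions in Assumption 1 can be removed by adding memory. It suffices to store the last landmark and to propagate its measurement by $\dot y_*=-Ay_*$. Section V shows that the restriction cannot be removed without leaving the present class of observers.

## IV. Observer design with velocity bias compensation

Suppose now that the outputs are exact and that $A^{\rm m}=A+b_A$, with $b_A\in\mathfrak{se}(3)$ constant and unknown. Let $\mathcal I(t)$ be the set of references measured at time $t$.

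**Assumption 2.** The references are constant, and $X$ and $A$ are bounded. Each reference is measured on a union of disjoint intervals of length at least $T_0>0$. There are $T',\kappa'>0$ such that
$$\int_t^{t+T'}\sum_{i\in\mathcal I(t')}|By_i(t')|^2dt'\ge\kappa'\|B\|^2\qquad\text{for all }t\ge0,\ B\in\mathfrak{se}(3).$$

The last condition is automatic in the setting of [1, Proposition 1], where $X$ is bounded and an observable set is measured at all times. Indeed, $|By_i|=|(Ad_XB)\mathring y_i|$.

Theorem 1 allows the observer to be cascaded with a standard adaptive estimator. Set $\hat y_i=y_i$ at the start of each measurement interval, write $\tilde y_i=\hat y_i-y_i$, and let
$$\dot{\hat y}_i=-(A^{\rm m}-\hat b_A)y_i-\tilde y_i\quad(i\in\mathcal I),\qquad \dot{\hat b}_A=-\sum_{i\in\mathcal I}\mathbf P(\tilde y_iy_i^\top).\tag{11}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and feed the observer (2), (5) with the velocity $A^{\rm m}-\hat b_A$. For every $b_A$ and every $\hat b_A(0)$, one has $\hat b_A\to b_A$, and $E\to I$ for almost every $E(0)$.*

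*Proof.* Put $\tilde b=b_A-\hat b_A$. Since $\dot y_i=-Ay_i$, one has $\dot{\tilde y}_i=-\tilde y_i-\tilde by_i$. The function
$$W=\|\tilde b\|^2+\sum_{i\in\mathcal I}|\tilde y_i|^2$$
does not increase at switching times. Between them, $\dot W=-2\sum_{i\in\mathcal I}|\tilde y_i|^2$. Thus $\tilde b$ is bounded, and each $\tilde y_i$ is bounded and square integrable over its measurement intervals. On these intervals $\dot{\tilde y}_i$ is bounded and uniformly Lipschitz.

Each instant of measurement lies in a subinterval of length $T_0$ of a measurement interval. The $L^2$ norm of $\tilde y_i$ on these subintervals tends to zero. By the Arzelà–Ascoli theorem, so does its $C^1$ norm. Hence $\dot{\tilde b}\to0$, and $\tilde by_i\to0$ for $i\in\mathcal I(t)$.

Assumption 2 with $B=\tilde b(t)$ now gives $\tilde b\to0$. The signal $\tilde b$ does not depend on $\hat X$. Theorem 1 therefore applies, with $\varepsilon=\|Ad_X\tilde b\|\to0$. ∎

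## V. Obstructions to almost global convergence

Consider an arbitrary memoryless invariant observer. Only its innovation $\Delta_{\mathring y}(E)$ for a single reference will be used. We call the observer *smooth* if this innovation is $C^\infty$ in $E$ and, for landmarks, jointly in $(p,E)$.

Along a periodic schedule, the linearisation of (3) at $I$ is
$$\dot\xi=-K_{\mathring y(t)}\xi,\qquad K_{\mathring y}:=d\Delta_{\mathring y}(I).\tag{12}$$

**Definition.** The observer is *locally convergent* on a set $\mathcal R$ of references if, for every periodic schedule in $\mathcal R$, every solution of (12) converges to a twist that annihilates all references of the schedule.

Thus, to first order, the observer removes whatever part of the error the data reveal. For an observable schedule, this is local exponential stability.

Suppose that all $K_{\mathring y}$ are self-adjoint and positive semidefinite for one inner product, with kernels $\{\xi:\xi\mathring y=0\}$. Then the observer is locally convergent. Indeed, the period map of (12) is the identity on the common kernel and a strict contraction on its orthogonal complement. This covers the observer of [1]. By (6), it also covers (5) on landmarks.

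**Theorem 2.** *Let a smooth memoryless invariant observer be locally convergent on the set of all landmarks. Assume one of the following.*

- *(a) It is also locally convergent on $\{u\}$ for some direction $u$.*
- *(b) For every landmark $p$, one has $\Delta_p(E)=(\operatorname{grad}\mathcal C_p(E))E^{-1}$ in the standard metric, where $\mathcal C_p$ is a smooth function of $Ep$.*

*Then, for every neighbourhood $U$ of $I$, there is an observable periodic schedule for which (3) has an exponentially stable periodic solution contained in $U\setminus\{I\}$. The schedule consists of landmarks and, in case (a), possibly $u$.*

In particular, an open set of initial errors does not converge to $I$.

The proof has two main ideas. Moving a pair of landmarks slowly around a loop can enlarge a small rotation error. Under (a) or (b), some measurement step acts on the rotation angle by a map with a critical point. Returning the critical value to the critical point then creates an attractor.

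### A. Limit maps

A *block* $Y$ is either one reference measured for unit time, or a *pair* $P=(p,p')$ of distinct landmarks measured in turn, each for unit time. Let $\varphi_Y$ be the resulting map of the error, and let $H_Y$ be the subgroup fixing the references of $Y$. Invariance gives
$$\varphi_Y(Eh)=\varphi_Y(E)h,\qquad\varphi_Y(h)=h\qquad(h\in H_Y).$$

**Lemma 2.** *Suppose the observer is locally convergent on the references of $Y$. Near $H_Y$, the iterates $\varphi_Y^l$ converge geometrically, locally uniformly with all derivatives, to a smooth retraction $\Pi_Y$ onto $H_Y$. It satisfies $\Pi_Y(Eh)=\Pi_Y(E)h$ for $h\in H_Y$. While $Y$ is repeated, a solution starting at $E$ near $I$ stays within $O(\|E-I\|)$ of $I$. For pairs, $\Pi_P$ is smooth in $P$ and the estimates are locally uniform in $P$.*

*Proof.* Write $E=\exp(\sigma)h$, with $h\in H_Y$ and $\sigma$ small in a complement of the Lie algebra of $H_Y$. In these coordinates $\varphi_Y$ has the form
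$$(\sigma,h)\mapsto(G(\sigma),\,D(\sigma)h),\qquad G(0)=0,\quad D(0)=I.$$
Local convergence implies that $G'(0)$ has spectral radius less than one. Thus $G$ is a contraction near $0$ in a suitable norm.

Each derivative of $G^l$ obeys a linear recursion with contracting coefficient, forced by lower derivatives. By induction, all of them decay geometrically. This includes derivatives in $P$, because $G(0)=0$ for every $P$. The product $D(G^{l-1}\sigma)\cdots D(\sigma)$ therefore converges with all derivatives, and it is $I+O(|\sigma|)$. The flows over fractions of a block are smooth and fix $H_Y$ pointwise, so the estimates extend to intermediate times. ∎

Let $\mathcal P$ be the connected manifold of pairs. For $P=(p,p')$, put $n=(p'-p)/|p'-p|$ and $\zeta_P=(n,p\times n)$. Then $H_P$ is the circle $\{\exp\vartheta\zeta_P\}$. Define an angle $\Phi_P$ and its differential at $I$ by
$$\Pi_P(E)=\exp\big(\Phi_P(E)\zeta_P\big),\qquad \lambda_P(\omega,v):=d\Phi_P(I)(\omega,v)=\nu_P\cdot\omega+\mu_P\cdot v.$$
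One has $\lambda_P(\zeta_P)=1$. For $h\in H_P$ and any twist $\xi$, one also has $d\Phi_P(h)[\xi h]=\lambda_P(\xi)$.

### B. Transport along a path of pairs

**Lemma 3.** *Let the observer be smooth and locally convergent on all landmarks. There are a smooth function $f$ and a smooth one-form $\gamma$ on $\mathcal P$ with the following properties.*

1. *Let $P_0,\dots,P_J$ subdivide a piecewise smooth path. As the mesh tends to zero, the map $\Pi_{P_J}\circ\dots\circ\Pi_{P_1}:H_{P_0}\to H_{P_J}$ converges in $C^1$, and the intermediate angles converge uniformly. In the limit, the quantity*
$$w:=e^{-f(P)}\cot(\vartheta/2)$$
*satisfies $dw=\gamma$ along the path, for every non-zero initial angle.*
2. *There is a pair with $\mu_P\ne0$.*
3. *The form $\gamma$ is not closed.*

*Proof.* **1.** Let $\zeta(\tau)$ be the axis along the path. All axes are conjugate, so $\zeta'=[\xi,\zeta]$ for some twist $\xi$. Since $ad_\zeta^3=-ad_\zeta$,
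$$\big(\partial_\tau e^{\vartheta\zeta}\big)e^{-\vartheta\zeta}=\xi-Ad_{\exp\vartheta\zeta}\,\xi=\sin\vartheta\,\zeta'+(1-\cos\vartheta)[\zeta,\zeta'].$$
Introduce the one-forms
$$\alpha:=\lambda_P(d\zeta_P),\qquad\beta:=\lambda_P([\zeta_P,d\zeta_P]).$$
Differentiate the identity $\Phi_{P(\tau)}(e^{\vartheta\zeta(\tau)})=\vartheta$. This gives, in $C^1$ with respect to $\vartheta$,
$$\Phi_{P(\tau+\epsilon)}\big(e^{\vartheta\zeta(\tau)}\big)=\vartheta-\epsilon\big(\alpha\sin\vartheta+\beta(1-\cos\vartheta)\big)+O(\epsilon^2),$$
where the forms are evaluated on the velocity of the path. The compositions are therefore a consistent one-step scheme. They converge in $C^1$ to the flow of
$$d\vartheta=-\alpha\sin\vartheta-\beta(1-\cos\vartheta).$$
For $c=\cot(\vartheta/2)$, this equation reads $dc=c\,\alpha+\beta$.

Suppose the path runs from $P$ to $P'$. The differential at $I$ of $\Pi_P\circ\Pi_{P_J}\circ\dots\circ\Pi_{P_1}$ is a limit of period maps of (12). Its spectral radius is therefore at most one. It has the eigenvector $\zeta_P$, and the eigenvalue tends to $\lambda_P(\zeta_{P'})\exp(-\int\alpha)$ as the mesh tends to zero. Hence
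$$|\lambda_P(\zeta_{P'})|\le\exp\int\alpha.\tag{13}$$
For a loop, this gives $\oint\alpha\ge0$, and reversing the loop gives $\oint\alpha=0$. Thus $\alpha=df$ for some $f$, and the first claim holds with $\gamma:=e^{-f}\beta$.

**2.** Consider the pairs $P_{z,n}=(z,z+n)$ with $|n|=1$ and $z\perp n$. Their axes exhaust all axes. Suppose that $\mu_P=0$ for every pair. Then $df=\nu_P\cdot dn$, so $f(P_{z,n})$ depends only on $n$.

The component of $\nu_{P_{z,n}}$ orthogonal to $n$ is the gradient of this function on the sphere. Its component along $n$ is $1$. Hence $\lambda_{P_{z,n}}$ does not depend on $z$.

Since $\Pi_P\circ\varphi_P=\Pi_P$, this non-zero covector is preserved by the linearised period map of the schedule $(P_{z,n},P_{z',n})$. That schedule is observable for $z\ne z'$, which contradicts local convergence.

**3.** Fix $n$ and let $z$ vary in the plane $n^\perp$. Then $d\zeta=(0,dz\times n)$ and $[\zeta,d\zeta]=(0,dz)$. On this plane,
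$$\nabla f=n\times\mu,\qquad\gamma=e^{-f}\mu\cdot dz=(n\times\nabla e^{-f})\cdot dz.$$
If $\gamma$ were closed, $e^{-f}$ would be a positive harmonic function on the plane. By Liouville's theorem it would be constant. Then $f(P_{z,n})$ would be a continuous function of $n$ alone, and so it would be bounded.

By (13), each $\lambda_P$ would then be bounded on the set of axes $(n,z\times n)$. This forces $\mu_P=0$ for every $P$, contrary to the second claim. ∎

Fix a pair $P_*$ at which $d\gamma\ne0$. By Stokes' theorem, the integrals of $\gamma$ over small loops at $P_*$ fill an interval around $0$. Repeating such a loop gives the following property.

> **(H)** Every real number $d$ is the integral of $\gamma$ over a loop at $P_*$. The loop can be chosen in a fixed compact set, with all partial integrals within distance $1$ of the segment from $0$ to $d$.

### C. Creating an attractor

Let $P'$ be a pair. Let $\Psi$ be either $\Phi_{P'}$, or $\Phi_{P'}\circ\Pi_{\mathring y}$ for a reference on which the observer is locally convergent. Expand
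$$\Psi(\exp\xi)=\Psi_1(\xi)+\Psi_2(\xi)+O(\|\xi\|^3),$$
with $\Psi_1$ linear and $\Psi_2$ quadratic. We say that $\Psi$ *folds* if $\Psi_1\not\equiv0$ and some axis $\zeta$ satisfies $\Psi_1(\zeta)=0$ and $\Psi_2(\zeta)\ne0$.

**Lemma 4.** *Under the hypotheses of Lemma 3, if some such $\Psi$ folds, then the conclusion of Theorem 2 holds.*

*Proof.* The zeros of $\Psi_1$ are nowhere dense among the axes, by analyticity. After replacing $\zeta$ by $-\zeta$ if necessary, choose axes $\zeta_k\to\zeta$ with $\epsilon_k:=\Psi_1(\zeta_k)>0$. Choose a convergent sequence of pairs $Q_k$ in $\mathcal P$ with these axes. Put $b:=\Psi_2(\zeta)$ and
$$F_k(\vartheta):=\Psi(\exp\vartheta\zeta_k)=\epsilon_k\vartheta+\Psi_2(\zeta_k)\vartheta^2+O(\vartheta^3).$$
By the implicit function theorem, $F_k$ has a critical point $\vartheta_k$ for large $k$, with
$$\vartheta_k\sim-\frac{\epsilon_k}{2b},\qquad F_k(\vartheta_k)\sim-\frac{\epsilon_k^2}{4b}.$$
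The numbers
$$w_k^0=e^{-f(P')}\cot\big(F_k(\vartheta_k)/2\big),\qquad w_k^1=e^{-f(Q_k)}\cot(\vartheta_k/2)$$
therefore have the same sign, and their absolute values tend to infinity.

Join $P'$ to $P_*$, and $P_*$ to $Q_k$, by paths of bounded length in a fixed compact set. Let these paths pass through two pairs that lie on different lines. By (H), insert a loop at $P_*$ so that the total integral of $\gamma$ is $w_k^1-w_k^0$.

Let $\mathcal T_k$ be the map of angles that Lemma 3 associates with the whole path. It sends $F_k(\vartheta_k)$ to $\vartheta_k$. Along the way, $|w|\ge\min(|w_k^0|,|w_k^1|)-C$, with $C$ independent of $k$. The intermediate angles thus tend to zero uniformly as $k\to\infty$. Fix $k$ so large that, by the last estimate of Lemma 2, all the corresponding solution segments stay in a compact subset of the interior of $U$.

The map $\mathcal T_k\circ F_k$ has the non-zero fixed point $\vartheta_k$, with derivative zero. Take a fine subdivision $P'=P_0,\dots,P_J=Q_k$ that contains the two chosen pairs. Consider
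$$\Pi_{P_J}\circ\dots\circ\Pi_{P_1}\circ\Pi_{P'}\circ\Pi_{\mathring y},\tag{14}$$
where the last factor is omitted if $\Psi=\Phi_{P'}$.

By Lemma 3, the restriction of (14) to $H_{Q_k}$ has a fixed point near $\exp\vartheta_k\zeta_k$, with derivative of modulus less than $1/2$. Since (14) takes its values in the curve $H_{Q_k}$, the other five eigenvalues of its differential there are zero.

Finally, replace each $\Pi_Y$ in (14) by $\varphi_Y^l$ with $l$ large. By Lemma 2, this is an arbitrarily small $C^1$ perturbation. The fixed point persists, with all eigenvalues inside the unit circle. The new map is the period map of a periodic schedule, which is observable because its landmarks are not collinear. The corresponding periodic solution is exponentially stable and stays in $U$. By uniqueness of solutions, it never meets the equilibrium $I$. ∎

### D. Proof of Theorem 2

By Lemma 4, it suffices to find a map that folds.

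**Case (a).** By Lemma 3, choose a pair $P$ with $\mu:=\mu_P\ne0$. Write $\lambda=\lambda_P$, and let $\Phi_2$ be the quadratic term of $\Phi_P\circ\exp$. We may assume that $\Phi_P$ does not fold. We first show that
$$\mu\cdot v=0\quad\Longrightarrow\quad\Phi_2(0,v)=0.\tag{15}$$
Choose a unit vector $n\perp v$ that is not parallel to $\mu$. Then choose $v_1\perp n$ with $\lambda(n,v_1)=0$. For every real $\tau$, the twist $(n,v_1+\tau v)$ is an axis in $\ker\lambda$, so $\Phi_2$ vanishes on it. The coefficient of $\tau^2$ gives (15).

Now let $\Psi=\Phi_P\circ\Pi_u$. The group $H_u$ contains all translations, so $\Psi_1(0,v)=\mu\cdot v$ and $\Psi_1\not\equiv0$.

The angular part of $d\Pi_u(I)(n,0)$ is linear in $n$ and parallel to $u$. It therefore vanishes on a subspace of dimension at least two. Choose a new unit vector $n$ in this subspace, not parallel to $\mu$. With $R_\vartheta=\exp\vartheta(n,0)$, there are a vector $v_0$ and a twist $\xi_*$ such that
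$$\log\Pi_u(R_\vartheta)=\vartheta(0,v_0)+\vartheta^2\xi_*+O(\vartheta^3).$$

For $z\perp n$, let $\zeta_z=(n,z\times n)$. Then $\exp\vartheta\zeta_z=R_\vartheta h$, where $h\in H_u$ is the translation by
$$R_{-\vartheta}z-z=\vartheta\,z\times n-\tfrac12\vartheta^2z+O(\vartheta^3).$$
Use $\Pi_u(R_\vartheta h)=\Pi_u(R_\vartheta)h$. The first-order terms of the two factors are translations and so commute. Hence
$$\log\Pi_u(\exp\vartheta\zeta_z)=\vartheta(0,v_0+z\times n)+\vartheta^2\big(\xi_*-(0,z/2)\big)+O(\vartheta^3).$$

It follows that $\Psi_1(\zeta_z)=\mu\cdot(v_0+z\times n)$. This vanishes on an affine line of $n^\perp$ with direction $\mu-(\mu\cdot n)n\ne0$. On that line, (15) gives
$$\Psi_2(\zeta_z)=\lambda(\xi_*)-\tfrac12\mu\cdot z,$$
which is not constant. Hence $\Psi$ folds.

**Case (b).** After a change of the unit of length, the inner product is a constant multiple of $\omega\cdot\omega'+v\cdot v'$. Absorb the constant into the costs.

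Fix a landmark $p$. The Lie algebra of $H_p$ and its orthogonal complement are
$$\mathfrak h=\{(\omega,p\times\omega):\omega\in\mathbb R^3\},\qquad\mathfrak n=\{(p\times v,v):v\in\mathbb R^3\}.$$
The operator $K=K_p$ is the Hessian of $\mathcal C_p$ at $I$, so it is self-adjoint. It vanishes on $\mathfrak h$ and, by local convergence, is positive definite on $\mathfrak n$. For $\xi_0\in\mathfrak n$ one therefore has
$$\log\Pi_p(\exp\xi_0)=Q(\xi_0)+O(\|\xi_0\|^3),$$
where $Q:\mathfrak n\to\mathfrak h$ is quadratic. We show that $Q\not\equiv0$ for a suitable $p$.

For $\zeta\in\mathfrak h$, the cost $\mathcal C_p(E\exp\tau\zeta)$ does not depend on $\tau$. Solutions of (3) thus satisfy $\langle\dot EE^{-1},Ad_E\zeta\rangle=0$. With $E=\exp\xi$,
$$\dot EE^{-1}=\dot\xi+\tfrac12[\xi,\dot\xi]+O(\|\xi\|^2\|\dot\xi\|),\qquad Ad_E\zeta=\zeta+[\xi,\zeta]+O(\|\xi\|^2).$$
Consequently,
$$\langle\dot\xi,\zeta\rangle=-B(\xi,\dot\xi)+O(\|\xi\|^2\|\dot\xi\|),\qquad B(\xi,\xi'):=\tfrac12\langle[\xi,\xi'],\zeta\rangle+\langle\xi',[\xi,\zeta]\rangle.$$
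By the estimates in Lemma 2, there is $c>0$ such that
$$\xi(t)=e^{-tK}\xi_0+O(\|\xi_0\|^2),\qquad\dot\xi(t)=-Ke^{-tK}\xi_0+O(e^{-ct}\|\xi_0\|^2).$$
Integration gives
$$\langle Q(\xi_0),\zeta\rangle=\int_0^\infty B\big(e^{-tK}\xi_0,\,Ke^{-tK}\xi_0\big)\,dt.$$
If $Q\equiv0$, replace $\xi_0$ by $e^{-\tau K}\xi_0$ and differentiate at $\tau=0$. This gives
$$B(\xi,K\xi)=0\qquad\text{for all }\xi\in\mathfrak n.\tag{16}$$

Let $\mathbf i,\mathbf j,\mathbf k$ be the standard basis of $\mathbb R^3$. Take $p=2\mathbf i$ and $\zeta=(\mathbf k,-2\mathbf j)$. An orthonormal basis of $\mathfrak n$ is
$$\xi_1=(0,\mathbf i),\qquad\xi_2=(2\mathbf k,\mathbf j)/\sqrt5,\qquad\xi_3=(-2\mathbf j,\mathbf k)/\sqrt5.$$
One computes
$$[\xi_1,\zeta]=(0,-\mathbf j),\qquad[\xi_2,\zeta]=\sqrt5\,\xi_1,\qquad[\xi_3,\zeta]=(-2\mathbf i,0)/\sqrt5,$$
$$\langle[\xi_1,\xi_2],\zeta\rangle=4/\sqrt5,\qquad\langle[\xi_1,\xi_3],\zeta\rangle=\langle[\xi_2,\xi_3],\zeta\rangle=0.$$
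The only non-zero entries of $B$ in this basis are $B(\xi_1,\xi_2)=1/\sqrt5$ and $B(\xi_2,\xi_1)=3/\sqrt5$. For $\xi=\sum x_i\xi_i$, the coefficient of $x_1x_2$ in $B(\xi,K\xi)$ is therefore
$$(K_{22}+3K_{11})/\sqrt5>0.$$
This contradicts (16), so $Q\not\equiv0$.

Every element of $\mathfrak n$ satisfies $\omega\cdot v=0$, and those with $\omega\ne0$ are dense. Hence there is an axis $\zeta'\in\mathfrak n$ with $Q(\zeta')\ne0$. The twist $Q(\zeta')\in\mathfrak h$ is a non-zero multiple of $\zeta_{P'}$ for some pair $P'$ containing $p$. For $\Psi=\Phi_{P'}\circ\Pi_p$,
$$\Psi_1(\zeta_{P'})=1,\qquad\Psi_1(\zeta')=0,\qquad\Psi_2(\zeta')=\lambda_{P'}(Q(\zeta'))\ne0.$$
Thus $\Psi$ folds. ∎

### E. Consequences

**Corollary 1.** *Let $\mathcal R\subset\mathbb{RP}^3$ contain all landmarks. The following are equivalent.*

1. *Some smooth memoryless invariant observer is locally convergent on $\mathcal R$ and, for every observable periodic schedule in $\mathcal R$, converges from almost every initial error.*
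2. *The set $\mathcal R$ contains no direction.*

*Proof.* If $\mathcal R$ contains no direction, use (5) with unit weights and apply Theorem 1. Otherwise apply Theorem 2(a). ∎

**Corollary 2.** *Let a smooth memoryless invariant observer be locally convergent on all landmarks. Then finite sequences of landmark measurements drive some arbitrarily small errors arbitrarily close to a half-turn. Consequently, no continuous function with a strict local minimum at $I$ is non-increasing along (3) for every landmark.*

*Proof.* Start from $\exp\vartheta\zeta_{P_*}$ with $\vartheta\ne0$ small. By (H), some loop takes $w$ to $0$, which corresponds to the angle $\pi$. Lemmas 2 and 3 approximate this transport by a finite sequence of measurements. A function as in the statement would keep all sufficiently small errors near $I$. ∎

Corollary 2 applies to (5) as well. It is compatible with Theorem 1 because the constants there depend on the excitation.

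**Remark 3.** The proof of Theorem 2 involves only small errors. Saturations or resets that act away from zero output error therefore cannot remove the attractors. The schedule, on the other hand, depends on the observer and may be long, and the proof uses the freedom to place landmarks anywhere. The theorem makes no claim about a fixed set of landmarks, about non-invariant observers, or about observers with auxiliary states such as Riccati gains.

## VI. Conclusions

An invariant pose observer has been constructed that is exactly linear in dual quaternions. For bounded, persistently exciting references it converges almost globally and exponentially, even from one landmark at a time, provided that directions are used only together with a landmark. Its linearity also gives a bound under small measurement errors and, under Assumption 2, allows the compensation of a constant velocity bias.

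Among smooth memoryless invariant observers that are locally convergent on all landmarks, this result reaches the limit of what is possible. Almost global convergence for all observable periodic schedules is lost as soon as one direction is corrected on its own. It is never attained by a gradient design in the standard metric. Landmarks and directions can thus be treated alike locally, as in [1], but not globally when they arrive at different times.

## References

[1] M.-D. Hua, T. Hamel, R. Mahony and J. Trumpf, "Gradient-like observer design on the Special Euclidean group SE(3) with system outputs on the real projective space," *IEEE Conf. Decision and Control*, 2015. arXiv:1505.05450.

[2] R. Mahony, T. Hamel and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[3] J. Trumpf, R. Mahony, T. Hamel and C. Lageman, "Analysis of non-linear attitude observers for time-varying reference measurements," *IEEE Trans. Automatic Control*, vol. 57, 2012.

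[4] S. Berkane and A. Tayebi, "On deterministic attitude observers on the special orthogonal group SO(3)," arXiv:1603.09228, 2016.

[5] J. Markdahl and X. Hu, "Exact solutions to a class of feedback systems on SO(n)," *Automatica*, vol. 63, 2016.

[6] A. Melis, S. Berkane, R. Mahony and T. Hamel, "Complementary filtering on SO(3) for attitude estimation with scalar measurements," arXiv:2604.08099, 2026.

[7] C. Lageman, J. Trumpf and R. Mahony, "Gradient-like observers for invariant dynamics on a Lie group," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[8] R. Mahony, J. Trumpf and T. Hamel, "Observers for kinematic systems with symmetry," *IFAC Symp. Nonlinear Control Systems*, 2013.

[9] A. Khosravian, J. Trumpf, R. Mahony and C. Lageman, "Observers for invariant systems on Lie groups with biased input measurements and homogeneous outputs," *Automatica*, vol. 55, 2015.

[10] J. F. Vasconcelos, R. Cunha, C. Silvestre and P. Oliveira, "A nonlinear position and attitude observer on SE(3) using landmark measurements," *Systems & Control Letters*, vol. 59, 2010.

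[11] M.-D. Hua, M. Zamani, J. Trumpf, R. Mahony and T. Hamel, "Observer design on the special Euclidean group SE(3)," *IEEE Conf. Decision and Control*, 2011.

[12] M. Wang and A. Tayebi, "On the design of hybrid pose and velocity-bias observers on Lie group SE(3)," arXiv:1805.00897, 2018.

[13] C. Liu and Y. Shen, "Global observer design for a class of linear observed systems on groups," arXiv:2507.18493, 2025.

[14] B. Yi et al., "An almost globally convergent observer for visual SLAM without persistent excitation," arXiv:2104.02966, 2021.

[15] P. van Goor and R. Mahony, "Synchronous models and fundamental systems in observer design," arXiv:2505.19517, 2025.

[16] A. Saha, P. van Goor and R. Banavar, "Synchronous observer design for landmark-inertial SLAM with intermittent GNSS measurements," arXiv:2604.05156, 2026.

[17] M. W. Walker, L. Shao and R. A. Volz, "Estimating 3-D location parameters using dual number quaternions," *CVGIP: Image Understanding*, vol. 54, 1991.

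[18] R. A. Srivatsan et al., "Estimating SE(3) elements using a dual quaternion based linear Kalman filter," *Robotics: Science and Systems*, 2016.

[19] A. P. Morgan and K. S. Narendra, "On the uniform asymptotic stability of certain linear nonautonomous differential equations," *SIAM J. Control and Optimization*, vol. 15, 1977.
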